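\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gt}{\widetilde{\mathcal{G}}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\fru}{\mathfrak{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\nN}[1]{\lVert #1\rVert_{F,N}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Fast Lie--Poisson approximations of the Zeitlin model on the sphere and the cost of its exact evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

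\begin{document}
\maketitle

\begin{abstract}
Zeitlin's model replaces the vorticity of an ideal fluid on the sphere by an $N\times N$ matrix. If this matrix has rank $r$, the standard evaluation of the vector field takes $O(N^2r)$ operations. We construct two approximations of the model that are exactly isospectral and Lie--Poisson. The first reproduces every mode of the stream matrix with relative error $\delta$. It is evaluated in $O(Nr^{\tau-1}\log^5(N/\delta))$ operations on numbers of $O(\log(N/\delta))$ bits, where $\tau$ is the exponent of the matrix multiplication algorithm in use. The second, analyzed in exact arithmetic, covers large ranks. At full rank and at any fixed tolerance on the vector field, it takes $O(N^2\log^2N)$ operations instead of $O(N^3)$, with no smoothness assumption on the vorticity. Both counts exclude a precomputation that does not depend on the data. Conversely, every division-free program that evaluates the model exactly needs $\Omega(Nr^{\tau_*-1})$ operations, where $\tau_*$ is the exponent of matrix multiplication.
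\end{abstract}

\section{Introduction}

The vorticity $\omega$ of an ideal incompressible fluid on the unit sphere satisfies
\begin{equation}\label{eq:euler}
\partial_t\omega+\{\psi,\omega\}=0,\qquad \Delta\psi=\omega .
\end{equation}
This is a Lie--Poisson system with infinitely many Casimir functions. Zeitlin \cite{Z91,Z04} found a finite-dimensional system with the same structure. In it, $\omega$ becomes a skew-Hermitian matrix $W$ of order $N$, the Poisson bracket becomes a commutator, and $\Delta$ becomes the Laplacian of Hoppe and Yau \cite{HY98}. The model is used to study the long-time behavior of two-dimensional flows; see \cite{MV24} and the references therein.

The price of this structure is a dense matrix product. McLachlan's integrator on the torus takes $O(N^3\log N)$ operations per step \cite{McL93}. On the sphere, the isospectral integrators of Modin and Viviani \cite{MV20} take $O(N^3)$, although the Poisson equation can be solved in $O(N^2)$ \cite{CVM23}. Pagliantini \cite{P24} proposed to evolve only the eigenvectors of a vorticity matrix of rank $r$. This leaves $Nr$ unknowns. However, the stream matrix is still dense and in general of full rank, so one evaluation of the vector field takes $O(N^2r)$ operations. A cost of $O(N\widehat Nr)$ is obtained in \cite{P24} by discarding all diagonals of the stream matrix beyond the $\widehat N$th, in the spirit of \cite{CEV23}. To guarantee an error of at most $\eps\norm W_2\nF W$ in the vector field, the natural bound requires $\widehat N\approx\sqrt{N/\eps}$. At a fixed tolerance this gives a cost of order $N^{3/2}r$, and at high accuracy it gives no gain.

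In this work we ask how far the cost can be lowered without giving up the geometry or the accuracy. We prove three results. First, no truncation is needed at low rank. After a relative perturbation $\delta$ of the eigenvalues of the inverse Laplacian, the vector field can be evaluated in
\[
O\big(Nr^{\tau-1}\log^5(N/\delta)\big)
\]
operations on numbers of $O(\log(N/\delta))$ bits (Theorem~\ref{thm:low}). Here $\tau=3$ for classical matrix multiplication, and any $\tau$ above the exponent $\tau_*$ of matrix multiplication is allowed.

Second, at a fixed tolerance $\eps$ the cost is quasi-linear in the number of unknowns for \emph{every} rank. In exact arithmetic, and up to logarithmic factors, it is at most
\[
Nr\,\min\{r^{\tau-2},\eps^{-1}\}
\]
(Theorem~\ref{thm:full} and Corollary~\ref{cor:all}). For a full-rank vorticity matrix, however rough, this is $O(N^2\log^2N)$ at fixed $\eps$. All the approximate flows are exactly isospectral and Lie--Poisson. The counts refer to one evaluation, with data-independent constants tabulated beforehand.

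Third, every division-free program for the exact vector field needs $\Omega(Nr^{\tau_*-1})$ operations (Theorem~\ref{thm:lower} and Remark~\ref{rem:cubic}). The exponents agree with those of the first result, but the lower bound concerns exact evaluation and the upper bound concerns evaluation to a prescribed accuracy. For approximate evaluation we prove a weaker reduction from matrix multiplication (Proposition~\ref{prop:robust}).

The first result starts from a closed formula for the Green's function of the Hoppe--Yau Laplacian. Its product form is common to all inverses of tridiagonal matrices, but we have not found the explicit factors in the literature; see \cite{ST22} for asymptotic descriptions. The formula turns the vector field into a sum over quadruples of indices with binomial weights. We pair the indices in one of two ways, depending on their order, and use log-concavity to keep all weights bounded. The algorithm borrows the interaction lists of the fast multipole method \cite{GR87}, the splitting of triangular convolutions \cite{HLS85}, and exponential sums \cite{BM10}. The idea of reaching the factor $r^{\tau-1}$ through products of polynomial matrices is due to Bostan, Jeannerod and Schost \cite{BJS08,BJMS17}, who treat matrices of low displacement rank in exact arithmetic.

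The paper is organized as follows. Section~\ref{sec:back} recalls the model and fixes the measures of cost and accuracy. Section~\ref{sec:green} derives the Green's function. Sections~\ref{sec:low} and~\ref{sec:full} contain the two algorithms, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} collects some open questions.

\section{Background}\label{sec:back}

\subsection{The Zeitlin model on $\mathbb S^2$}

Let $N\geq2$. Rows and columns are numbered from $0$ to $N-1$, and entries outside this range are zero. The $m$th diagonal of a matrix consists of the entries $(j,k)$ with $k-j=m$, and is indexed by $\min\{j,k\}$. We write $\nF\cdot$ and $\norm\cdot_2$ for the Frobenius and spectral norms, and $\nN\cdot$ for the norm of $\langle A,B\rangle_{F,N}=\frac{4\pi}N\Tr(A^*B)$. For linear maps on $\C^{N\times N}$, the norm $\norm\cdot$ is the one induced by $\nF\cdot$.

The discrete Laplacian \cite{HY98,CVM23} is given by
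\begin{equation}\label{eq:lap}
(-\Delta_NP)_{jk}=d_{jk}P_{jk}-a_ja_kP_{j-1,k-1}-a_{j+1}a_{k+1}P_{j+1,k+1},
\end{equation}
where
\begin{equation}\label{eq:coef}
a_j=\sqrt{j(N-j)},\qquad d_{jk}=k(N-j)+(j+1)(N-1-k)=d_{kj}.
\end{equation}
Thus $-\Delta_N$ acts on the diagonals $\pm m$ by the same real symmetric tridiagonal matrix $D_m$. It commutes with conjugation by the irreducible representation of $\mathrm{SU}(2)$ on $\C^N$. Its eigenvalues are $\ell(\ell+1)$, $0\leq\ell<N$. Each eigenspace is irreducible and has a basis $T_{\ell,m}$, $|m|\leq\ell$, orthonormal for $\langle\cdot,\cdot\rangle_{F,N}$, with $T_{\ell,m}$ supported on the diagonal $-m$. We denote by $W_\ell$ the component of $W$ of degree $\ell$, and set $W_{>M}=\sum_{\ell>M}W_\ell$.

Let $\G=-\Delta_N^{-1}$ on traceless matrices and $\G I=0$, so that $\norm\G=1/2$. The stream matrix of $W$ is $-\G W$, and the Zeitlin model reads
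\begin{equation}\label{eq:zeitlin}
\dot W=[\G W,W]_N,\qquad [\cdot,\cdot]_N=\hbar_N^{-1}[\cdot,\cdot],\qquad \hbar_N=\frac2{\sqrt{N^2-1}} .
\end{equation}
Suppose that $W(0)=U_0SU_0^*\in\fru(N)$, with $U_0\in\C^{N\times r}$, $U_0^*U_0=I$ and $S$ diagonal. Then $W=USU^*$, where $U$ solves the reconstruction equation \cite{P24}
\begin{equation}\label{eq:rec}
\dot U=\hbar_N^{-1}\,\G(USU^*)\,U .
\end{equation}

\subsection{Admissible approximations and their time integration}

We call a linear map $\Gt$ on $\C^{N\times N}$ \emph{admissible} if it is self-adjoint and $\Gt(W^*)=(\Gt W)^*$ for all $W$. This holds if $\Gt$ acts on each pair of diagonals $\pm m$ by one real symmetric matrix. An admissible map preserves $\fru(N)$, where it is the gradient of $\frac12\langle W,\Gt W\rangle_{F,N}$. Hence
\begin{equation}\label{eq:approx}
\dot W=[\Gt W,W]_N
\end{equation}
is an isospectral Lie--Poisson flow, with the same Casimir functions as \eqref{eq:zeitlin}.

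We say that $\Gt$ has \emph{tolerance} $\eps$ if $\norm{\Gt-\G}\leq\eps/N$. Since $2/\hbar_N\leq N$, this implies
\begin{equation}\label{eq:tol}
\nF{[\Gt W,W]_N-[\G W,W]_N}\leq\eps\,\norm W_2\nF W\qquad\text{for all }W .
\end{equation}
Both norms on the right are conserved. They correspond to the maximum of the vorticity and to its $L^2$ norm. By comparison, discarding the diagonals $|m|>\widehat N$, with $\widehat N\leq N-2$, changes $\G$ by an operator of norm $1/((\widehat N+1)(\widehat N+2))$.

The implicit midpoint rule for \eqref{eq:rec}, with $\Gt$ in place of $\G$, induces the scheme
\begin{equation}\label{eq:iso}
W_n=(I-\Omega)\Wt(I+\Omega),\qquad W_{n+1}=(I+\Omega)\Wt(I-\Omega),\qquad \Omega=\frac{\Delta t}{2\hbar_N}\Gt\Wt ,
\end{equation}
which is isospectral and Lie--Poisson \cite{MV20,P24}.

\subsection{Measure of the cost}

By an \emph{evaluation of $\Gt$ at rank $r$}, with $1\leq r\leq N$, we mean the computation of
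\begin{equation}\label{eq:eval}
(A,B,X)\longmapsto \Gt(AB^\top)\,X,\qquad A,B,X\in\C^{N\times r}.
\end{equation}
The right-hand side of \eqref{eq:rec} takes one evaluation, with $(A,B,X)=(US,\overline U,U)$, and $O(Nr)$ further operations. So does one fixed-point iteration of the midpoint rule. Dense matrices are covered by $r=N$, $A=W$ and $B=I$. In that case \eqref{eq:approx} takes one evaluation and a fixed-point iteration for \eqref{eq:iso} takes two, because $\Wt\Omega=(\Omega\Wt)^*$.

We count additions, subtractions and multiplications in $\C$. Constants that do not depend on $A,B,X$ are tabulated beforehand. We fix $\tau\in(2,3]$ such that a recursive bilinear algorithm multiplies matrices of order $n$ in $O(n^\tau)$ operations. The infimum of such $\tau$ is the exponent of matrix multiplication, denoted here by $\tau_*$ \cite{BCS97}. Finally, $A_j$ is the $j$th row of $A$, and $A_j\cdot B_k=(AB^\top)_{jk}$.

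\section{An explicit formula for the stream matrix}\label{sec:green}

Let $b_j=\binom{N-1}{j}^{1/2}$. For $1\leq j\leq N-1$,
\begin{equation}\label{eq:b}
\frac{b_j}{b_{j-1}}=\frac{a_j}{j}=\frac{N-j}{a_j}.
\end{equation}
These ratios decrease with $j$, so $\log b_j$ is concave. We set
\[
\theta(j,k,j',k')=\min\Big\{\frac{b_jb_{k'}}{b_kb_{j'}},\frac{b_kb_{j'}}{b_jb_{k'}}\Big\}.
\]

\begin{proposition}\label{prop:green}
For $W\in\C^{N\times N}$ and $j\neq k$,
\begin{equation}\label{eq:green}
(\G W)_{jk}=\frac1{N|j-k|}\sum_{k'-j'=k-j}\theta(j,k,j',k')\,W_{j'k'} .
\end{equation}
The diagonal entries $z_j=(\G W)_{jj}$ are determined by
\begin{equation}\label{eq:diag}
a_{j+1}^2(z_j-z_{j+1})=\sum_{i\leq j}\Big(W_{ii}-\frac{\Tr W}N\Big),\qquad \sum_jz_j=0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $m\geq1$, write $k=j+m$, and let $\rho_j=b_j/b_k$ for $0\leq j\leq N-1-m$. By \eqref{eq:b}, for $j\geq1$,
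\[
a_ja_k\frac{\rho_j}{\rho_{j-1}}=k(N-j),\qquad a_ja_k\frac{\rho_{j-1}}{\rho_j}=j(N-k).
\]
In particular $\rho$ is increasing. Fix $i$ and let $g_j=\rho_{\min\{i,j\}}/\rho_{\max\{i,j\}}$. Then \eqref{eq:lap} and \eqref{eq:coef} give
\[
\frac{(D_mg)_j}{g_j}=
\begin{cases}
d_{jk}-j(N-k)-(k+1)(N-1-j)=0,&j<i,\\
d_{jk}-j(N-k)-(j+1)(N-1-k)=Nm,&j=i,\\
d_{jk}-k(N-j)-(j+1)(N-1-k)=0,&j>i.
\end{cases}
\]
These identities also hold at the ends $j=0$ and $k=N-1$, where the term belonging to the missing neighbor vanishes. Hence $g/(Nm)$ is the $i$th column of $D_m^{-1}$, which is \eqref{eq:green}. For $m=0$ we have $(D_0z)_j=a_j^2(z_j-z_{j-1})+a_{j+1}^2(z_j-z_{j+1})$, and summation gives \eqref{eq:diag}.
\end{proof}

The only approximation made in Section~\ref{sec:low} concerns the factor $1/|j-k|$. It is standard \cite{BM10}.

\begin{lemma}\label{lem:exp}
For $0<\delta\leq1/2$ there is a sum $\gamma(m)=\sum_{\nu}w_\nu e^{-t_\nu m}$ of $p=O(\log^2(N/\delta))$ terms, with $w_\nu,t_\nu>0$, such that $|m\gamma(m)-1|\leq\delta$ for $1\leq m\leq N$.
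\end{lemma}

\begin{proof}
Let $0<h\leq1$, $t_\nu=e^{\nu h}$ and $w_\nu=ht_\nu$. Poisson summation and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$ give
\[
m\sum_{\nu\in\mathbb Z}w_\nu e^{-t_\nu m}=\sum_{l\in\mathbb Z}\Gamma(1+2\pi\mathrm il/h)\,m^{-2\pi\mathrm il/h}=1+O(e^{-2\pi/h}).
\]
Since $ye^{-y}\leq\min\{y,1/y\}$, the terms with $t_\nu\notin[c\delta/N,1/(c\delta)]$ contribute $O(c\delta)$. Take $h=c/\log(1/\delta)$, with $c$ a small absolute constant.
\end{proof}

Let $\G_\delta W$ be obtained from $\G W$ by multiplying the $m$th diagonal by $|m|\gamma(|m|)$, for each $m\neq0$. Then $\G_\delta$ is admissible and has the eigenmatrices $T_{\ell,m}$. Its eigenvalues are those of $\G$ up to a relative error $\delta$, so that
\begin{equation}\label{eq:rel}
\nF{\G_\delta W-\G W}\leq\delta\,\nF{\G W}\qquad\text{for all }W.
\end{equation}

\section{Fast evaluation of the low-rank model}\label{sec:low}

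\begin{theorem}\label{thm:low}
Let $1\leq r\leq N$ and $0<\delta\leq1/2$. The operator $\G_\delta$ can be evaluated at rank $r$ in
\[
O\big(Nr^{\tau-1}\log^3N\,\log^2(N/\delta)\big)
\]
operations. If the entries of $A,B,X$ have modulus at most one, the same algorithm in fixed-point arithmetic with $O(\log(N/\delta))$ bits returns each entry of $\G_\delta(AB^\top)X$ with error at most $\delta$.
\end{theorem}

One could absorb the factors $b_j^{\pm1}$ of \eqref{eq:green} into the data and then use fast convolutions. Since $\max_jb_j$ is about $2^{N/2}$, this would require words of length proportional to $N$. We use instead a decomposition in which all weights lie in $[0,1]$.

\subsection{Elementary sums}

To a function $\phi$ of four indices we associate the quadrilinear form
\[
\Lambda[\phi](Y,X,A,B)=\sum_{j+k'=k+j'}\phi(j,k,j',k')\,(Y_j\cdot X_k)(A_{j'}\cdot B_{k'}).
\]
We say that $\phi$ has \emph{cost} $C$ if, for each of the four arguments, the gradient of $\Lambda[\phi]$ in that argument can be computed and added to a given $N\times r$ array in $C$ operations. The cost is subadditive in $\phi$.

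A \emph{tile of width $d$} is a function $(x,y)\mapsto f(x)f'(y)$, where $f$ and $f'$ take values in $[0,1]$ and are supported in a common interval of $d$ integers. All widths below are powers of two not exceeding $8N$.

\begin{lemma}\label{lem:elem}
Let $u$ and $v$ be sums of tiles.
\begin{itemize}
\item[(a)] If the tiles are supported in $\{x<y\}$ and their widths add up to $w$, then the function $\gamma(k-j)\,u(j,k)\,v(j',k')$ has cost $O(wr\log N)$.
\item[(b)] If $u$ and $v$ each consist of at most $s$ tiles of width $d$, then $u(j,j')\,v(k,k')$ has cost $O(sd\,r^{\tau-1}\log N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $u(x,y)=\sum_\alpha f_\alpha(x)f'_\alpha(y)$ and $v(x,y)=\sum_\beta h_\beta(x)h'_\beta(y)$.

(a) The gradient in $Y$ has the rows
\[
\sum_\alpha f_\alpha(j)\sum_{m\geq1}\gamma(m)c(m)f'_\alpha(j+m)X_{j+m},\qquad
c(m)=\sum_\beta\sum_{j'}h_\beta(j')h'_\beta(j'+m)\,A_{j'}\cdot B_{j'+m}.
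\]
In either expression, a tile of width $d$ involves only $m<d$ and contributes $r$ correlations of length $d$. These are computed by the FFT. The other three gradients have the same form.

(b) On the support of the summand, $e=(j'-j)-(k'-k)$ satisfies $|e|<2d$. The indicator of $e=0$ is therefore $\frac1{2d}\sum_{\zeta^{2d}=1}\zeta^e$, and
\[
\Lambda=\frac1{2d}\sum_{\zeta^{2d}=1}\Tr\big(\widehat Y^\top\widehat A\,\widehat B^\top\widehat X\big).
\]
Here, for each $\zeta$, the four $s\times r$ matrices have the rows
\begin{align*}
\widehat Y_\alpha&=\sum_xf_\alpha(x)\zeta^{-x}Y_x,&\widehat A_\alpha&=\sum_xf'_\alpha(x)\zeta^{x}A_x,\\
\widehat X_\beta&=\sum_xh_\beta(x)\zeta^{x}X_x,&\widehat B_\beta&=\sum_xh'_\beta(x)\zeta^{-x}B_x .
\end{align*}
These linear maps and their transposes take $O(sr)$ FFTs of length $2d$. For each $\zeta$, a gradient of the trace is a product such as $\widehat A\widehat B^\top\widehat X$. If $s\geq r$, we compute it as $\widehat A(\widehat B^\top\widehat X)$, using $O(s/r)$ products of order $r$. If $s<r$, we compute it as $(\widehat A\widehat B^\top)\widehat X$, using $O(r/s)$ products of order $s$. Since $\tau\geq2$, both take $O(sr^{\tau-1})$ operations.
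\end{proof}

Let $L\leq N$ be a power of two. A \emph{cell of length $L$} is a set of indices $x$ with a given value of $\lfloor x/L\rfloor$. Cells of equal length are ordered in the natural way.

\begin{lemma}\label{lem:split}
Let $I\leq I'$ be two among four consecutive cells of length $L$, and let $g>0$ be monotone on $[\min I,\max I']$. The function equal to $\min\{g_x/g_y,g_y/g_x\}$ for $x\in I$, $y\in I'$, $x<y$, and to zero elsewhere, is a sum of tiles with the following properties. Each tile is supported in $\{x<a\leq y\}$ for some index $a$, called its cut. For each $d$, at most $4L/d$ tiles have width at least $d$.
\end{lemma}

\begin{proof}
Assume that $g$ is nondecreasing; otherwise replace it by $1/g$. For $x<a\leq y$ we have $g_x/g_y=(g_x/g_a)(g_a/g_y)$, and both factors lie in $[0,1]$. If $I<I'$, use one tile of width $4L$, with $a=\min I'$. If $I=I'$, assign each pair $x<y$ to the smallest cell containing both, and cut that cell in its middle. This gives at most $L/d$ tiles of each width $d=2,4,\dots,L$.
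\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\emph{Reduction by symmetry.} By \eqref{eq:diag}, the main diagonal of $\G_\delta(AB^\top)$ can be computed and applied to $X$ in $O(Nr)$ operations. By \eqref{eq:green}, the remaining part of $\G_\delta(AB^\top)X$ is the gradient in $Y$ of $N^{-1}\Lambda[\phi]$, where $\phi=\gamma(|j-k|)\,\theta$ for $j\neq k$ and $\phi=0$ for $j=k$.

On the set $j+k'=k+j'$, the function $\phi$ is invariant under
\[
(j,k,j',k')\mapsto(k,j,k',j')\qquad\text{and}\qquad(j,k,j',k')\mapsto(j',k',j,k).
\]
The first map changes the sign of $k-j$ and keeps $j'-j$. The second does the opposite. Both merely permute the arguments of $\Lambda$. Since the cost covers all four gradients, it suffices to treat the quadruples with $k>j$ and $j'\geq j$. We shall use, for $j<c\leq k$, the identity
\begin{equation}\label{eq:sep}
\gamma(k-j)=\sum_\nu(w_\nu e^{-t_\nu})\,e^{-t_\nu(c-1-j)}\,e^{-t_\nu(k-c)} .
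\end{equation}
The last two factors lie in $[0,1]$, and the first ones add up to $\gamma(1)\leq3/2$.

\medskip
\emph{Quadruples with $j'=j$.} Here $k'=k$ and $\theta=1$. Assign the pair $j<k$ to the smallest cell containing both. Let its length be $2L$, and let $c$ be the first index of its right half. Each term of \eqref{eq:sep} then gives a function as in Lemma~\ref{lem:elem}(b), with $s=L$ and $d=1$. The sum over all terms and cells has cost $O(pNr^{\tau-1}\log^2N)$.

\medskip
\emph{Quadruples with $j'>j$.} Now $j$ is the smallest index, $k'$ is the largest, and $k'-j\geq2$. Since $\rho$ is increasing and $j+k'=k+j'$, we have
\begin{equation}\label{eq:gauge}
\theta=\frac{g_jg_{k'}}{g_kg_{j'}},\qquad g_x=b_xe^{-\lambda(x)},
\end{equation}
for every affine function $\lambda$. We choose $\lambda$ separately on each part of the following partition.

Define the \emph{level} of a quadruple as the largest power of two $L$ with $\lfloor k'/L\rfloor-\lfloor j/L\rfloor\geq2$. This inequality fails for $2L$, so its left-hand side is at most $3$. Let $J,K,J',K'$ be the cells of length $L$ containing $j,k,j',k'$. They are among four consecutive cells. Whether a quadruple in these cells has level $L$ depends only on $J$ and $K'$. The quadruples of level $L$ thus fall into $O(N/L)$ classes, each given by its four cells. We claim that each nonempty class has cost $O(pLr^{\tau-1}\log^2N)$.

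\smallskip
\emph{Case 1: $K=J'$.} If $j\in K$, then $k'=k+j'-j$ lies in $K$ or in the next cell. If $k'\in K$, then $j$ lies in $K$ or in the previous cell. Both contradict the definition of $L$. Hence $J<K<K'$, and the inequalities $j<k$ and $j<j'$ hold automatically.

Let $\lambda$ interpolate $\log b$ at the two ends of $K$. If $K$ is a point, let $\lambda$ be a supporting line there. By concavity, $g\geq1$ on $K$ and $g\leq1$ outside $K$. Therefore $g_jg_k^{-1}$ on $J\times K$ and $g_{j'}^{-1}g_{k'}$ on $J'\times K'$ are tiles of width $4L$. Lemma~\ref{lem:elem}(a) gives the cost $O(Lr\log N)$.

\smallskip
\emph{Case 2: $K<J'$.} Let $\lambda$ be a supporting line of $\log b$ at $c=\min J'$. Then $g$ is nondecreasing up to $c$ and nonincreasing from $c$ on. Within the four cells, the class is described by $j<k$ and $j'<k'$. Write $\theta=(g_j/g_k)(g_{k'}/g_{j'})$ and apply Lemma~\ref{lem:split} to each factor. The widths add up to $O(L\log N)$, so Lemma~\ref{lem:elem}(a) gives the cost $O(Lr\log^2N)$.

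\smallskip
\emph{Case 3: $J'<K$.} Let $\lambda$ be a supporting line at $c=\min K$. Within the four cells, the class is described by $j<j'$ and $k<k'$. We now pair the indices in the other way and write $\theta=(g_j/g_{j'})(g_{k'}/g_k)$. Apply Lemma~\ref{lem:split} to each factor. Then fix one term of \eqref{eq:sep} and absorb its last two factors into the tiles. This leaves a function $u(j,j')v(k,k')$, where $u$ and $v$ are sums of tiles of various widths.

Consider one tile of $u$ and one of $v$, and let $d$ be the smaller of their widths. Their product contributes only if $0<j'-j=k'-k<d$. Each of the two tiles can therefore be restricted to $[a-d,a+d)^2$, where $a$ is its own cut, without changing $\Lambda$.

For fixed $d$, these pairs of tiles form two Cartesian products. In one, the tile of $u$ has width $d$ and that of $v$ has width at least $d$. In the other, the tile of $u$ has width greater than $d$ and that of $v$ has width $d$. After the restriction, Lemma~\ref{lem:elem}(b) applies to both, with width $2d$ and $s\leq4L/d$. It gives the cost $O(Lr^{\tau-1}\log N)$. There are $O(\log N)$ values of $d$ and $p$ terms in \eqref{eq:sep}, which proves the claim.

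\smallskip
Summing over the classes and the $O(\log N)$ levels gives $O(pNr^{\tau-1}\log^3N)$ operations, as stated.

\medskip
\emph{Precision.} The result is obtained from the data in a bounded number of stages. Each stage consists of scalings by constants of modulus at most $3/2$, of sums, of FFTs, or of products of scalars or matrices. All sizes are $(N/\delta)^{O(1)}$. On inputs of magnitude $(N/\delta)^{O(1)}$, the intermediate values of such a stage, its Lipschitz constant and its amplification of rounding errors are all $(N/\delta)^{O(1)}$. For the FFT and for recursive matrix multiplication, this holds because they have logarithmic depth and bounded coefficients; see also \cite{DDHK07}. With $\beta$ fractional bits the total error is thus $2^{-\beta}(N/\delta)^{O(1)}$, and $\beta=O(\log(N/\delta))$ suffices.\qed

\section{Fast evaluation at arbitrary rank}\label{sec:full}

For $r=N$, Theorem~\ref{thm:low} is no better than a dense product. In this section we use a different property. A matrix of degree at most $D$ has bandwidth $D$, so that applying it to a vector appears to cost $ND$. For $D\geq\sqrt N$, however, its diagonals are close to piecewise polynomials on a common mesh. This lowers the cost to about $D^2$.

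\subsection{Approximation along the diagonals}

Let $D$ be an integer with $\sqrt N\leq D\leq N/4$. Set $q=\lceil D^2/N\rceil\leq D$ and $e(j)=\min\{j,N-1-j\}$. We divide the indices with $e(j)<4D$ into \emph{polar} intervals of length at most $q$. For $R=4D,8D,\dots$, we divide the indices with $R\leq e(j)<2R$ into intervals of length at most $\sqrt{qR}$. This can be done with
\begin{equation}\label{eq:count}
O\Big(\frac Dq+\sum_{R\leq N}\sqrt{R/q}\Big)=O(N/D)
\end{equation}
intervals in total. Given $n\geq q$, let $\Pi$ be the orthogonal projection onto the matrices that vanish for $|j-k|>D$ and whose diagonals are polynomials of degree less than $n$ on each interval.

We use the following theorem of Coppersmith and Rivlin \cite{CR92}. If a real polynomial of degree $k\leq N-1$ is bounded by $1$ in modulus at $0,1,\dots,N-1$, then it is bounded by $Ce^{Ck^2/N}$ on $[0,N-1]$. Here and in the next lemma, $C$ denotes absolute constants.

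\begin{lemma}\label{lem:poly}
Let $0<\eta<1$ and $n\geq C(q+\log(N/\eta))$. If $P_{>D}=0$, then $\nF{P-\Pi P}\leq\eta\nF P$.
\end{lemma}

\begin{proof}
It suffices to consider one diagonal $0\leq m\leq D$ and a real vector $z$ of unit Euclidean norm in the span of the eigenvectors of $D_m$ with $\ell\leq D$. Let
\[
w(x)=\prod_{i=1}^m(x+i)(N-x-i).
\]
The substitution $z_j=\sqrt{w(j)}\,h(j)$ turns $D_m$ into the Hahn operator
\[
h\mapsto m(m+1)h(j)+a_j^2\big(h(j)-h(j-1)\big)-a_{j+m+1}^2\big(h(j+1)-h(j)\big).
\]
It maps $j^k$ to $(k+m)(k+m+1)j^k$ plus terms of lower degree. Hence $h$ is a real polynomial of degree at most $D-m$.

The polynomial $F=wh^2$ has degree at most $2D$. It equals $z_j^2\leq1$ at $j=0,\dots,N-1-m$ and vanishes at $j=N-m,\dots,N-1$. Therefore $|F|\leq e^{Cq}$ on $[0,N-1]$. Bernstein's bound for the growth of a polynomial off an interval gives, for $x\in\C$,
\begin{equation}\label{eq:bern}
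|F(x)|\leq e^{Cq}\,e^{2D|\operatorname{Im}\vartheta(x)|},\qquad \vartheta(x)=\arccos\Big(\frac{2x}{N-1}-1\Big).
\end{equation}

On a polar interval there is no error, because $n\geq q$. Consider an interval in the zone $R$, and the disk of radius $\sqrt{qR}\leq R/2$ about its midpoint. The real parts of the points of this disk lie in $[R/2,N-1-R/2]$, and $R/2\geq2D$. So $w$ has no zero in the disk, and $\sqrt w\,h$ is analytic there. On the disk,
\[
|\vartheta'(x)|=|x(N-1-x)|^{-1/2}\leq C(RN)^{-1/2}.
\]
Since $\vartheta$ is real at the center, $D|\operatorname{Im}\vartheta|\leq CD\sqrt{q/N}\leq Cq$. By \eqref{eq:bern}, $|\sqrt w\,h|\leq e^{Cq}$ on the disk.

The interval lies in the concentric disk of half the radius. On it, the Taylor polynomial of degree $n-1$ has error at most $2^{1-n}e^{Cq}$. The total Euclidean error is at most $\sqrt N\,2^{1-n}e^{Cq}\leq\eta$.
\end{proof}

\subsection{Computational complexity}

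\begin{theorem}\label{thm:full}
Let $1\leq r\leq N$ and $0<\delta\leq1/2$, and let $M$ be a positive integer with $N\leq M^2\leq Nr$. There is an admissible operator $\G_{M,\delta}$ such that
\begin{equation}\label{eq:full}
\nF{\G_{M,\delta}W-\G W}\leq\delta\nF W+M^{-2}\nF{W_{>M}}\qquad\text{for all }W,
\end{equation}
and which can be evaluated at rank $r$ in $O(rM^2\log^2(N/\delta))$ operations.
\end{theorem}

\begin{proof}
If $M>N/12$, take $\G$ itself, whose standard evaluation costs $O(N^2r)$. Otherwise let $D=3M$, $\eta=\delta/4$ and $\kappa=\lceil\log_2(4/\delta)\rceil$. Choose $n\geq\kappa$ as in Lemma~\ref{lem:poly}, with $n=O(q\log(N/\delta))$. Define
\[
f(\lambda)=\frac1{\lambda\,\big(1+(\lambda/4M^2)^\kappa\big)}\quad(\lambda>0),\qquad f(0)=0,\qquad
\G_{M,\delta}=\Pi\,f(-\Delta_N)\,\Pi .
\]
This operator acts on the diagonals $\pm m$ by one real symmetric matrix, so it is admissible.

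\emph{Accuracy.} Let $\lambda=\ell(\ell+1)>0$. Then $|f(\lambda)-1/\lambda|$ is at most $2^{-\kappa}$ for $\ell\leq M$, and at most $M^{-2}$ for $\ell>M$. Moreover $f(\lambda)\leq1/2$ always, and $f(\lambda)\leq2^{-\kappa}$ for $\ell>D$. By Lemma~\ref{lem:poly},
\[
\norm{\G_{M,\delta}-f(-\Delta_N)}\leq2\norm{(I-\Pi)f(-\Delta_N)}\leq\eta+2^{1-\kappa}.
\]
Since $\eta+3\cdot2^{-\kappa}\leq\delta$, this proves \eqref{eq:full}.

\emph{Cost.} On each nonpolar interval $I$, fix a real orthonormal basis $\pi_{I,i}$ of the polynomials of degree less than $n$. On polar intervals use the unit vectors. These bases do not depend on the diagonal, except that unit vectors lying beyond its end are omitted. The evaluation has three steps.

First, we compute the coefficients of $\Pi(AB^\top)$ on the upper diagonals,
\[
\sum_{j\in I}\pi_{I,i}(j)\,A_j\cdot B_{j+m},\qquad0\leq m\leq D .
\]
For each $I$ and $i$, these are $r$ correlations of length $|I|+D$. By \eqref{eq:count}, $\sum_I(|I|+D)=O(N)$, so the step takes $O(rnN\log N)$ operations. For the lower diagonals, exchange $A$ and $B$.

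Second, for each diagonal we apply the compression of $f(D_m)$ to these bases. By partial fractions, $f(D_m)$ for $m\geq1$ is a linear combination of $\kappa+1$ inverses of tridiagonal matrices. Every submatrix of such an inverse lying strictly above or strictly below the diagonal has rank at most one. For $m=0$, the term $D_m^{-1}$ is replaced by
\[
\lim_{t\to0}\big((D_0+tI)^{-1}-(tN)^{-1}\mathbf 1\mathbf 1^\top\big),
\]
and a multiple of $\mathbf 1\mathbf 1^\top$ is added. In all cases, the off-diagonal submatrices of $f(D_m)$ have rank at most $\kappa+3$.

The compression thus has $O(N/D)$ diagonal blocks of order at most $n$, and its submatrices strictly above or below the block diagonal have rank $O(n)$. Such a matrix is called quasiseparable. Once its generators are tabulated, it is applied by a forward and a backward recursion, with $O(n^2)$ operations per block \cite{EG99}. All diagonals together take $O(Nn^2)$ operations.

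Third, let $c_{I,i}(m)$ be the resulting coefficients. The upper diagonals contribute
\[
\sum_i\pi_{I,i}(j)\sum_{m=0}^Dc_{I,i}(m)X_{j+m}
\]
to row $j\in I$ of the result. The lower diagonals contribute the convolutions of $m\mapsto c_{I,i}(-m)$, $1\leq m\leq D$, with $\pi_{I,i}X$. As in the first step, this takes $O(rnN\log N)$ operations.

Finally, $Nq=O(M^2)$ and $q=O(r)$, so that $rnN\log N+Nn^2=O(rM^2\log^2(N/\delta))$.
\end{proof}

\begin{corollary}\label{cor:all}
For $1\leq r\leq N$ and $0<\eps\leq1$, there is an admissible operator of tolerance $\eps$ that can be evaluated at rank $r$ in
\[
O\big(Nr\min\{r^{\tau-2},\eps^{-1}\}\log^5(N/\eps)\big)
\]
operations. For $r=N$, one can also achieve $O(\eps^{-1}N^2\log^2(N/\eps))$.
\end{corollary}

\begin{proof}
Let $\delta=\eps/(2N)$ and $M=\lceil\sqrt{2N/\eps}\,\rceil$. By \eqref{eq:rel}, $\G_\delta$ has tolerance $\eps$. If $M^2\leq Nr$, so does $\G_{M,\delta}$, and we take the cheaper of the two. If $M^2>Nr$, then $r^{\tau-2}\leq r=O(1/\eps)$ and Theorem~\ref{thm:low} suffices. In this last case with $r=N$, the standard evaluation of $\G$ costs $O(N^3)=O(N^2/\eps)$.
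\end{proof}

\subsection{An a priori error estimate}

The bound \eqref{eq:tol} concerns vector fields and holds for all matrices. We now check that, for smooth data, the fast full-rank model also converges to the Euler equations.

Let $p_N$ map the spherical harmonic $Y_{\ell,m}$ to $\mathrm iT_{\ell,m}$ for $\ell<N$, and to zero otherwise. With the appropriate orientation of the sphere, the consistency error of the Zeitlin model is
\[
\mathcal R_N(\psi,\omega)=[p_N\psi,p_N\omega]_N-p_N\{\psi,\omega\}.
\]
If $\psi$ and $\omega$ are finite sums of spherical harmonics, then $\nN{\mathcal R_N(\psi,\omega)}\to0$ \cite{BHSS91}. See \cite{MV24} for bracket estimates of this kind and for the convergence of \eqref{eq:zeitlin} itself.

\begin{lemma}\label{lem:comm}
There is an absolute constant $C$ such that, for all $R\in\C^{N\times N}$,
\[
\nN{[p_N\omega,R]_N}\leq C\norm\omega_{H^4}\nN{(-\Delta_N)^{1/2}R}.
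\]
\end{lemma}

\begin{proof}
Let $\ell\geq1$ and $Z=T_{\ell,0}=\operatorname{diag}(z_j)$. Schur's lemma gives $\sum_mT_{\ell,m}T_{\ell,m}^*=\frac{2\ell+1}{4\pi}I$, so $|z_j|\leq\sqrt{2\ell+1}$. By \eqref{eq:diag} and $\Tr Z=0$,
\[
|z_j-z_{j+1}|\leq\ell(\ell+1)\sqrt{2\ell+1}\;\frac{\min\{j+1,N-1-j\}}{(j+1)(N-1-j)}\leq\frac{C\ell^{5/2}}N .
\]
We have $[Z,R]_{jk}=(z_j-z_k)R_{jk}$ and $D_m\geq m^2I$. It follows that
\[
\nN{[Z,R]_N}\leq C\ell^{5/2}\nN{(-\Delta_N)^{1/2}R}.
\]
By invariance, the same bound holds for every conjugate $Z^g$, $g\in\mathrm{SU}(2)$. For $V=p_N\omega$, Schur orthogonality gives
\[
V_\ell=(2\ell+1)\int\langle Z^g,V_\ell\rangle_{F,N}\,Z^g\,dg,\qquad
\int|\langle Z^g,V_\ell\rangle_{F,N}|^2\,dg=\frac{\nN{V_\ell}^2}{2\ell+1}.
\]
The claim follows from $\sum_\ell\ell^3\nN{V_\ell}\leq C\norm\omega_{H^4}$.
\end{proof}

\begin{proposition}\label{prop:conv}
Let $\omega$ be a smooth solution of \eqref{eq:euler} on $[0,T]$, and let $\sigma\geq1$. Take $r=N$, $M=\lceil\sqrt N\rceil$ and $\delta=N^{-\sigma-1}$, so that $\Gt=\G_{M,\delta}$ is evaluated in $O(\sigma^2N^2\log^2N)$ operations. The solution $W$ of \eqref{eq:approx} with $W(0)=p_N\omega(0)$ satisfies
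\[
\sup_{[0,T]}\nN{W-p_N\omega}\leq C\Big(\sup_{[0,T]}\nN{\mathcal R_N(\psi,\omega)}+N^{-\sigma}\Big),
\]
where $C$ depends only on $\omega$, $T$ and $\sigma$. The right-hand side tends to zero as $N\to\infty$.
\end{proposition}

\begin{proof}
Let $V=p_N\omega$ and $E=W-V$. Then
\[
\dot E=[\Gt W,E]_N+[R,V]_N-\mathcal R_N,\qquad R=\G E+(\Gt-\G)(E+V).
\]
The first term is orthogonal to $E$. We use $\norm{(-\Delta_N)^{1/2}}\leq N\leq M^2$, the bound \eqref{eq:full} and the smoothness of $\omega$ to get
\[
\nN{(-\Delta_N)^{1/2}R}\leq3\nN E+N\delta\nN V+\nN{V_{>M}}\leq3\nN E+CN^{-\sigma}.
\]
Lemma~\ref{lem:comm} and Gronwall's inequality give the estimate. By the same lemma, the bilinear maps $\mathcal R_N$ are uniformly bounded on $H^1\times H^4$. They tend to zero on a dense subset, and hence uniformly on compact sets.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We use two facts from algebraic complexity theory \cite[Chapters 14 and 15]{BCS97}. First, a bilinear map that can be computed with $T$ multiplications, not counting multiplications by constants, has tensor rank at most $2T$. The second is Sch\"onhage's asymptotic sum inequality \cite{S81}. If $\nu$ independent products of $s\times s$ matrices form a limit of bilinear maps of rank at most $R$, with $R>\nu$, then $\nu s^{\tau_*}\leq R$.

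\begin{theorem}\label{thm:lower}
Let $1\leq r\leq N$. Every division-free straight-line program over $\C$, with arbitrary constants, that computes $\G(AB^\top)X$ for all $A,B,X\in\C^{N\times r}$ has at least $Nr^{\tau_*-1}/128$ operations.
\end{theorem}

The proof shows that Toeplitz-like matrices, after a diagonal scaling, are stream matrices of low-rank vorticities. We pass to Cauchy-like matrices by a Vandermonde transformation, as in \cite{Pan90}, and then let the nodes coalesce in groups.

\begin{proof}
Let $T$ be the number of operations. The outputs are $Nr$ distinct cubic polynomials, so $T\geq Nr$. This settles the case $r<18$. For $r\geq18$, let
\[
s=\lfloor r/2\rfloor-4\geq r/4,\qquad\nu=\lfloor N/s\rfloor,\qquad n=\nu s .
\]

\emph{Step 1: a factorization of the Laplacian.} Given $Q\in\C^{N\times N}$, put $P_{jk}=(b_k/b_j)Q_{jk}$, and let $E_{jk}=Q_{jk}-Q_{j-1,k-1}$ for $0\leq j,k\leq N$. By \eqref{eq:lap}, \eqref{eq:coef} and \eqref{eq:b},
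\begin{equation}\label{eq:factor}
(-\Delta_NP)_{jk}=\frac{b_k}{b_j}\Big(k(N-j)E_{jk}-(j+1)(N-1-k)E_{j+1,k+1}\Big).
\end{equation}

\emph{Step 2: Cauchy-like matrices.} Divide $\{1,\dots,n\}$ into $\nu$ groups of size $s$, and let $g(i)\in\{1,\dots,\nu\}$ be the group of $i$. Let $v_l\in\C^s$ run through the standard basis as $l$ runs through each group. Fix $2n$ distinct nonzero numbers $x_i,y_l$. For $u\in\C^{n\times s}$ define
\[
C(u)_{il}=\frac{u_i\cdot v_l}{x_i-y_l},\qquad Q_{jk}=\sum_{i,l}x_i^j\,C(u)_{il}\,y_l^{-k}.
\]
For $1\leq j,k\leq N-1$ we then have
\[
E_{jk}=\Big(\sum_ix_i^{j-1}u_i\Big)\cdot\Big(\sum_ly_l^{-k}v_l\Big).
\]
After correcting the rows and columns with indices $0$ and $N$, we see that $E$ is a sum of $s+4$ outer products. In each of them, one vector is constant and the other is linear in $u$. By \eqref{eq:factor}, $-\Delta_NP=A(u)B(u)^\top$, where $A(u)$ and $B(u)$ are affine in $u$ and have $2s+8\leq r$ columns.

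Let $X\in\C^{N\times s}$, and pad all inputs with zero columns. The program returns $PX-(\Tr P/N)X$. With $Ns\leq T$ more multiplications we obtain $PX$. So the bilinear map $(u,X)\mapsto PX$ has rank at most $4T$. The $N\times n$ Vandermonde matrices $(x_i^j)$ and $(y_l^{-k})$ have rank $n$. Therefore $(u,Z)\mapsto C(u)Z$, with $Z\in\C^{n\times s}$, also has rank at most $4T$.

\emph{Step 3: degeneration.} Take $x_i=g(i)+t+t^2i$ and $y_l=g(l)+t^2l$. These numbers are distinct and nonzero for small $t>0$. As $t\to0$, the entry $tC(u)_{il}$ tends to $u_i\cdot v_l$ if $g(i)=g(l)$, and to zero otherwise. Hence the maps $(u,Z)\mapsto tC(u)Z$ converge to $\nu$ independent products of $s\times s$ matrices. Since $4T>\nu$, Sch\"onhage's inequality gives
\[
4T\geq\nu s^{\tau_*}\geq\tfrac12Ns^{\tau_*-1}\geq\tfrac1{32}Nr^{\tau_*-1}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:cubic}
For $r\geq2$ and invertible $S$, the same bound with $\lfloor r/2\rfloor$ in place of $r$ applies to the right-hand side of \eqref{eq:rec} on $\C^{N\times r}$. Indeed, a division-free program in $U$ and $\overline U$ that computes $\G(USU^*)U$ also computes $\G(USV^\top)U$ for independent $U$ and $V$. Take $U=[AS_1^{-1}\,|\,X]$ and $V=[B\,|\,0]$, where $S_1$ is the leading block of $S$, and add a zero column if $r$ is odd.
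\end{remark}

The degeneration in Step 3 requires exact evaluation. The next reduction uses a single matrix product, but it tolerates errors.

\begin{proposition}\label{prop:robust}
Let $\Gt$ have tolerance $\eps$, and let $4s\leq r\leq N$. For $H\in\C^{N\times s}$ and $Z\in\C^{s\times s}$, one evaluation of $\Gt$ at rank $r$ and $O(Nr)$ further operations give $HZ$ with an error of Frobenius norm at most $\eps N\nF H\norm Z_2$.
\end{proposition}

\begin{proof}
Let $P=[H\,|\,0]\in\C^{N\times N}$, and let $X$ be $Z$ padded with zero rows, so that $PX=HZ$. By \eqref{eq:lap} and \eqref{eq:coef}, $-\Delta_NP=AB^\top$, where $A$ and $B$ have $4s$ columns and are formed in $O(Ns)$ operations. Then
\[
\Gt(AB^\top)X+\frac{\Tr P}NX-HZ=\big((\Gt-\G)(AB^\top)\big)X .
\]
Since $\nF{AB^\top}\leq N^2\nF H$, the bound follows.
\end{proof}

If $H$ and $Z$ have entries in $\{0,1\}$ and $\eps<1/(2N^3)$, rounding recovers $HZ$ exactly. Suppose that the factor $\eps^{-1}$ in the full-rank bound of Corollary~\ref{cor:all} could be replaced by a power of $\log(N/\eps)$. Then square matrices with such entries could be multiplied in $N^2\log^{O(1)}N$ arithmetic operations and roundings.

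\section{Concluding remarks}\label{sec:concl}

The vector field of the Zeitlin model can be approximated at a cost quasi-linear in the number of unknowns, while keeping the flow exactly isospectral and Lie--Poisson. This holds at fixed rank with an error that is any negative power of $N$, and at every rank with a fixed tolerance. When both the rank and the accuracy are high, the problem contains matrix multiplication.

We do not know whether the exact vector field can be evaluated in quasi-linear time at fixed rank, or what the best dependence on $\eps$ is at full rank. The rounding errors of the algorithm of Section~\ref{sec:full} remain to be analyzed. We have not optimized the logarithmic factors or implemented the algorithms, and we make no claim about the values of $N$ at which they overtake dense linear algebra.

\end{document}
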